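# Stackelberg–Nash null controllability from measurable sets for the heat equation with dynamic boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchical control of the anisotropic heat equation with dynamic boundary conditions. The diffusion matrices are $C^1$ and independent of time, and the drifts and potentials are bounded functions of space and time. One leader and any number of followers act on fixed measurable sets. When the followers share an observation region that meets the leader's set in positive measure, we prove Stackelberg–Nash null controllability for all positive cost parameters, provided the targets decay like $e^{-C_0/(T-t)}$ with $C_0$ large. Distinct observation regions are covered under a spanning and connectedness condition; in that case uniqueness of the equilibrium is obtained for large cost parameters only. An example shows that the order of decay of the targets cannot be lowered in general. The main tool is a propagation of smallness estimate for forward–backward parabolic systems observed through one component.

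## 1. Introduction

In a classical control problem, one agent drives a system to a prescribed state at least cost. Many processes involve several agents with different aims. One of them may be responsible for the final temperature of a body, while the others try to keep parts of it near given profiles. The Stackelberg–Nash strategy organizes such a game. A leader announces a control, and the followers answer with a Nash equilibrium.

Hierarchical control of parabolic equations goes back to Lions [14] and Díaz and Lions [10], where the leader aims at approximate controllability. Araruna, Fernández-Cara and Santos [4] obtained exact controllability to trajectories with two followers who observe the same region. Regions with different traces on the leader's set were allowed in [3].

For dynamic boundary conditions, null controllability with one control is due to Maniar, Meyries and Schnaubelt [17]. The Stackelberg–Nash problem was solved by Boutaayamou, Maniar and Oukdach [6, Theorem 2.1]; see [18, 19] for later developments. The theorem of [6] concerns two followers with large cost parameters, whose common open observation region meets the open set on which the leader acts. To our knowledge, the leader's set is open throughout the literature on Stackelberg–Nash null controllability. Openness is needed both in the Carleman estimate and in the cut-off argument that eliminates the adjoint states of the followers.

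For a single equation, control from sets of positive measure is known for analytic coefficients [2, 11] and for time-independent Lipschitz diffusion [7]. Bounded space-time potentials were treated recently by Zhu [22] in dimension one and by Wang and Zhang [21], whose work, also based on doubling estimates, is the closest to ours. Systems observed through some of their components are studied in [8, 11, 13]. In these papers all equations evolve in the same direction of time. The adjoint system of a Stackelberg–Nash problem couples forward and backward equations in both directions, so it is not an initial value problem. In our setting it also contains a term $\operatorname{div}(Bz)$ with $B$ merely bounded.

We improve the theorem of [6] in three respects, with the same assumptions on the coefficients.

1. All control and observation regions may be measurable. It suffices that the common observation region meet the leader's set in positive measure.
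2. The number of followers and their positive cost parameters are arbitrary. Distinct observation regions are allowed under condition (H2) below.
3. The weight imposed on the targets is $e^{C_0/(T-t)}$ even for measurable sets, and this order cannot be lowered in general.

The first point is the main one. We regard the adjoint state as a function of $x$ with values in a weighted $L^2$ space of the time variable, so that the direction of time no longer matters. A Carleman estimate with a time-independent weight, in the spirit of Escauriaza and Vessella [12], shows that the doubling index of this function is almost monotone. We then adapt the subdivision argument of Logunov and Malinnikova [15, 16] for elliptic equations.

Section 2 contains the statements, and Section 3 the functional setting. Nash equilibria are studied in Section 4. Section 5 proves the controllability result, and Section 6 the optimality of the weight.

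## 2. Problem and its formulation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be bounded, open and connected, with smooth boundary $\Gamma$. Let $T>0$, $\Omega_T=\Omega\times(0,T)$ and $\Gamma_T=\Gamma\times(0,T)$. Let $m\ge1$, and let $\omega$, $\omega_i$, $\omega_{i,d}$ ($1\le i\le m$) be measurable subsets of $\Omega$. We consider
$$
\begin{cases}
\partial_ty-\operatorname{div}(\mathcal A\nabla y)+B\cdot\nabla y+ay=f1_\omega+\sum_{i=1}^mv_i1_{\omega_i}&\text{in }\Omega_T,\\
\partial_ty_\Gamma-\operatorname{div}_\Gamma(\mathcal A_\Gamma\nabla_\Gamma y_\Gamma)+\partial_\nu^{\mathcal A}y+B_\Gamma\cdot\nabla_\Gamma y_\Gamma+by_\Gamma=0&\text{on }\Gamma_T,\\
y_\Gamma=y|_\Gamma,\qquad (y,y_\Gamma)(0)=Y_0.
\end{cases}\tag{2.1}
$$
The matrices $\mathcal A\in C^1(\overline\Omega)$ and $\mathcal A_\Gamma\in C^1(\Gamma)$ are symmetric and uniformly elliptic, and $\partial^{\mathcal A}_\nu y=\mathcal A\nabla y\cdot\nu$. The coefficients $a,B$ belong to $L^\infty(\Omega_T)$, and $b,B_\Gamma$ to $L^\infty(\Gamma_T)$. We write $Y=(y,y_\Gamma)$ and $\mathbb L^2=L^2(\Omega)\times L^2(\Gamma)$.

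Put $\mathcal H_i=L^2(\omega_i\times(0,T))$, $\mathcal H_{i,d}=L^2(\omega_{i,d}\times(0,T))$ and $\mathcal H=\prod_i\mathcal H_i$. Given $\alpha_i,\mu_i>0$ and targets $y_{i,d}\in\mathcal H_{i,d}$, the cost of follower $i$ is
$$
J_i(f;v)=\frac{\alpha_i}2\|y-y_{i,d}\|^2_{\mathcal H_{i,d}}+\frac{\mu_i}2\|v_i\|^2_{\mathcal H_i}.
$$
A vector $v\in\mathcal H$ is a *Nash equilibrium associated with $f$* if each $v_i$ minimizes $J_i$ when the other controls are fixed. We call a leader $f\in L^2(\omega\times(0,T))$ *admissible* if it has an associated Nash equilibrium for which $Y(T)=0$.

Set $\mathbf e(x)=(1_{\omega_{1,d}}(x),\dots,1_{\omega_{m,d}}(x))$. We assume one of the following conditions.

**(H1)** $\omega_{1,d}=\dots=\omega_{m,d}=:\omega_d$ and $|\omega\cap\omega_d|>0$.

**(H2)** There are a connected open set $G\subset\Omega$, balls $D_1,\dots,D_p\subset G$ and vectors $e^1,\dots,e^p\in\{0,1\}^m$, $p\ge1$, such that:

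- $|\omega\cap D_k|>0$ and $\mathbf e=e^k$ a.e. in $D_k$, for every $k$;
- $\mathbf e(x)\in\operatorname{span}(e^1,\dots,e^p)$ for a.e. $x\in\Omega$;
- $|(G\cap\omega_i)\setminus\omega|=0$ for every $i$.

**Theorem 2.1.** *Assume (H1) or (H2), and let $\alpha_i,\mu_i>0$ be arbitrary. There are $C_0,C>0$ such that the following holds with $\rho(t)=e^{C_0/(T-t)}$. For every $Y_0\in\mathbb L^2$ and all targets with $\rho y_{i,d}\in\mathcal H_{i,d}$, there is a unique admissible leader $\hat f$ of minimal norm, and*
$$
\|\hat f\|_{L^2(\omega\times(0,T))}\le C\Big(\|Y_0\|_{\mathbb L^2}+\sum_i\|\rho y_{i,d}\|_{\mathcal H_{i,d}}\Big).\tag{2.2}
$$
*Under (H1), every leader has exactly one Nash equilibrium. Under (H2), this is true when the ratios $\mu_i/\alpha_i$ are large.*

We denote by $D(x,r)$ the open ball with centre $x$ and radius $r$.

**Theorem 2.2.** *Suppose that a ball $D(x_0,2R)$, $R\le1$, is contained in $\omega_1\cap\omega_{1,d}$ and is disjoint from $\omega,\omega_2,\dots,\omega_m$. Suppose also that $\mathcal A=I$, $B=0$ and $a=0$ in this ball. If*
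$$
y_{1,d}(x,t)=\exp\Big(-|x-x_0|-\frac c{T-t}\Big),\qquad 0<c<\frac{R^4}{400},
$$
*then no leader is admissible, whatever $Y_0$, the other targets and the cost parameters.*

**Remark 2.3.** (a) Theorem 2.1 of [6] is the case of (H1) with $m=2$, open sets and large $\mu_i$. Here $\omega$ may be, for instance, a nowhere dense compact set.

(b) Let $m=2$ and let $\omega$ be open and connected. Suppose that $\omega_{1,d},\omega_{2,d}$ are open with negligible boundaries, that both meet $\omega$, and that their traces on $\omega$ differ by a set of positive measure. This is the type of configuration studied in [3], and it satisfies (H2) with $G=\omega$. For measurable $\omega$, the last condition of (H2) holds whenever $G$ avoids the sets $\omega_i$.

(c) The necessity of a condition on the targets is left open in [6, Remark 1(a)]. The hypotheses of Theorem 2.2 are compatible with (H1). Hence the condition cannot be removed, and $\rho$ cannot in general be replaced by a weight $e^{o(1/(T-t))}$.

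## 3. Preliminaries

Let $\mathbb H^1=\{(u,u_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):u_\Gamma=u|_\Gamma\}$, with dual $\mathbb H^{-1}$. It is densely and compactly embedded in $\mathbb L^2$. Put
$$
\mathbb W=L^2(0,T;\mathbb H^1)\cap H^1(0,T;\mathbb H^{-1})\subset C([0,T];\mathbb L^2).
$$
Pairs are denoted by capital letters and their interior components by small letters. A source term $g\in L^2(\Omega_T)$ is identified with $(g,0)$. Define
$$
\mathfrak a_0(Y,Z)=\int_\Omega\mathcal A\nabla y\cdot\nabla z+\int_\Gamma\mathcal A_\Gamma\nabla_\Gamma y_\Gamma\cdot\nabla_\Gamma z_\Gamma,
$$
$$
\mathfrak a(t;Y,Z)=\mathfrak a_0(Y,Z)+\int_\Omega(B\cdot\nabla y+ay)z+\int_\Gamma(B_\Gamma\cdot\nabla_\Gamma y_\Gamma+by_\Gamma)z_\Gamma,
$$
and set $\mathcal LY=Y'+\mathfrak a(t;Y,\cdot)$ and $\mathcal L^*Z=-Z'+\mathfrak a(t;\cdot,Z)$. Then (2.1) reads $\mathcal LY=f1_\omega+\sum_iv_i1_{\omega_i}$, $Y(0)=Y_0$.

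The form $\mathfrak a$ is bounded and satisfies Gårding's inequality. By Lions' theorem, the initial value problem for $\mathcal L$ and the final value problem for $\mathcal L^*$ are well posed in $\mathbb W$. For $t_1\le t_2$ and square integrable sources we have, with norms in $\mathbb L^2$,
$$
\|Y(t_2)\|\le C\Big(\|Y(t_1)\|+\int_{t_1}^{t_2}\|\mathcal LY\|\Big),\qquad
\|Z(t_1)\|\le C\Big(\|Z(t_2)\|+\int_{t_1}^{t_2}\|\mathcal L^*Z\|\Big).\tag{3.1}
$$
For $Y,Z\in\mathbb W$ we also have
$$
\langle Y(T),Z(T)\rangle-\langle Y(0),Z(0)\rangle=\int_0^T\big(\langle\mathcal LY,Z\rangle-\langle\mathcal L^*Z,Y\rangle\big)\,dt.\tag{3.2}
$$
Constants may depend on $T$, the sets, the coefficients and the cost parameters, but never on the solution being estimated.

## 4. Existence, uniqueness and characterization of Nash equilibria

For $w_i\in\mathcal H_i$, let $\ell_iw_i=\psi^i$, where $\mathcal L\Psi^i=w_i1_{\omega_i}$ and $\Psi^i(0)=0$. The operator $\ell_i:\mathcal H_i\to L^2(\Omega_T)$ is compact by the Aubin–Lions lemma. By convexity, $v$ is a Nash equilibrium if and only if
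$$
\mu_i\langle v_i,w_i\rangle_{\mathcal H_i}+\alpha_i\langle y-y_{i,d},\ell_iw_i\rangle_{\mathcal H_{i,d}}=0\qquad\text{for all }i\text{ and all }w_i\in\mathcal H_i.\tag{4.1}
$$
Let $Y^f$ be the solution of (2.1) with $v=0$. Then (4.1) reads $\mathbf Rv=\mathbf r(f)$, where
$$
(\mathbf Rv)_i=\frac{\mu_i}{\alpha_i}v_i+\ell_i^*\Big(1_{\omega_{i,d}}\sum_j\ell_jv_j\Big),\qquad \mathbf r(f)_i=\ell_i^*\big(1_{\omega_{i,d}}(y_{i,d}-y^f)\big).
$$

**Proposition 4.1.** *If the sets $\omega_{i,d}$ coincide, or if all $\mu_i/\alpha_i$ are large, every leader has a unique Nash equilibrium.*

*Proof.* In the first case we have a weighted potential game, and
$$
\langle\mathbf Rv,v\rangle=\sum_i\frac{\mu_i}{\alpha_i}\|v_i\|^2+\Big\|\sum_i\ell_iv_i\Big\|^2_{L^2(\omega_d\times(0,T))}.
$$
In the second case, $\langle\mathbf Rv,v\rangle\ge(\min_i\mu_i/\alpha_i-\sum_i\|\ell_i\|^2)\|v\|^2$, as in [4, 6]. The Lax–Milgram theorem applies in both cases. ∎

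By (3.2), condition (4.1) is equivalent to
$$
v_i=-\mu_i^{-1}\varphi^i1_{\omega_i},\qquad \mathcal L^*\Phi^i=\alpha_i(y-y_{i,d})1_{\omega_{i,d}},\qquad\Phi^i(T)=0.\tag{4.2}
$$

We write the adjoint system in a form that is solvable for all cost parameters. For $(Z_T,w)\in\mathbb L^2\times\mathcal H$, solve successively
$$
\mathcal L\Psi^i=w_i1_{\omega_i},\quad\Psi^i(0)=0,\qquad\quad\mathcal L^*Z=\sum_i\alpha_i\psi^i1_{\omega_{i,d}},\quad Z(T)=Z_T,\tag{4.3}
$$
and put $g_i=(z+\mu_iw_i)1_{\omega_i}$. The usual adjoint system corresponds to $g_i=0$. Throughout, $\mathcal E$ is any positive number such that
$$
\mathcal E\ge\|z\|_{L^2(\omega\times(0,T))}+\sum_i\|g_i\|_{\mathcal H_i}.
$$

Under (H1), set $p=1$ and $e^1=(1,\dots,1)$. Under either hypothesis, $\mathbf e=\sum_kc_ke^k$ a.e., with bounded measurable functions $c_k$. Define $H_k=\sum_i\alpha_ie^k_i\Psi^i$ and $U=(Z,H_1,\dots,H_p)$. Then
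$$
\mathcal L^*Z=\sum_kc_kh_k,\qquad\mathcal LH_k=\sum_i\frac{\alpha_i}{\mu_i}e_i^k(g_i-z)1_{\omega_i}.\tag{4.4}
$$
The first right-hand side equals $1_{\omega_d}h_1$ under (H1). Under (H2), it equals $h_k$ in $D_k$.

## 5. Carleman estimates and null controllability

### 5.1. Carleman estimates

Put $\theta(t)=1/(t(T-t))$. We write $\int_{\Omega\cup\Gamma}$ for the sum of an integral over $\Omega$ and the corresponding integral over $\Gamma$, taken with surface components and tangential gradients.

The following estimate is [6, Lemma 5.2(ii)]; it is proved in [1, Lemma 2.4] and [5, Section 3]. We have absorbed the factors depending on $\lambda$ into $s$ and $C$. The two signs are exchanged by $t\mapsto T-t$.

**Lemma 5.1.** *Let $D\Subset\Omega$ be a ball. There is $\eta_0\in C^2(\overline\Omega)$, positive in $\Omega$ and zero on $\Gamma$, such that for each large $\lambda$ there are $s_1,C$ with the following property. Put $\beta=e^{2\lambda\|\eta_0\|_\infty}-e^{\lambda\eta_0}$. If $V\in\mathbb W$ satisfies*
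$$
\pm\langle V',W\rangle+\mathfrak a_0(V,W)=\int_{\Omega\cup\Gamma}(F_0W+F\cdot\nabla W)\qquad(W\in\mathbb H^1)
$$
*with $F_0,F$ square integrable on $\Omega_T$ and $\Gamma_T$, then for $s\ge s_1$*
$$
\begin{aligned}
&\int_0^T\!\!\int_{\Omega\cup\Gamma}e^{-2s\beta\theta}\big(s\theta|\nabla V|^2+s^3\theta^3|V|^2\big)\\
&\qquad\le C\int_0^T\!\!\int_{\Omega\cup\Gamma}e^{-2s\beta\theta}\big(|F_0|^2+s^2\theta^2|F|^2\big)+C\int_0^T\!\!\int_De^{-2s\beta\theta}s^3\theta^3|v|^2.
\end{aligned}
$$

**Proposition 5.2.** *Let $D\Subset\Omega$ be a ball and let $\delta>0$. For each large $\sigma$ there is $C$ such that*
$$
\|e^{-(1+\delta)\sigma\theta}U\|_{L^2(0,T;\mathbb L^2)}\le C\big(\|e^{-\sigma\theta}U\|_{L^2(D\times(0,T))}+\mathcal E\big).\tag{5.1}
$$

*Proof.* Fix $\lambda$ so large that $\max\beta<(1+\delta)\min\beta$, and put $s=(1+\delta)\sigma/\max\beta$. Apply Lemma 5.1 to each equation of (4.4). In each case $|F|\le C|U|$ and $|F_0|\le C(|U|+|\nabla U|+\sum_i|g_i|)$. We add the estimates and take $s$ large to absorb the global terms in $U$ and $\nabla U$. Since $\sigma<s\min\beta$ and $s\beta\le(1+\delta)\sigma$, we obtain (5.1). ∎

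The second estimate is local. For $\kappa\ge0$ put
$$
\mathcal P_\kappa=\{q\in C^1(\mathbb R):|q|\le\kappa^2,\ |q'|\le\kappa^3\}.
$$
Let $\mathcal R=\{1/4<|x|<5\}$.

**Lemma 5.3.** *Let $0<\delta\le1/4$ and $\phi(x)=|x|^{-\delta}/\delta$. There is $C_\delta\ge1$ with the following property. Let $\mathcal M=(m_{ij}(x))$ be symmetric with $\|\mathcal M-I\|_{C^1(\overline{\mathcal R})}\le1/C_\delta$, let $q\in\mathcal P_\kappa$, and let*
$$
P=\pm\partial_t-\operatorname{div}(\mathcal M\nabla\cdot)+q(t).
$$
*Suppose that $u\in L^2(\mathbb R;H^1)$ and $F_0,F\in L^2$ have compact support in $\{1/2\le|x|\le4\}\times\mathbb R$, and that $Pu=F_0+\operatorname{div}F$. Then for $\tau\ge C_\delta(1+\kappa)$, with norms in $L^2(\mathcal R\times\mathbb R)$,*
$$
\tau^3\|e^{\tau\phi}u\|^2+\tau\|e^{\tau\phi}\nabla u\|^2\le C_\delta\big(\|e^{\tau\phi}F_0\|^2+\tau^2\|e^{\tau\phi}F\|^2\big).\tag{5.2}
$$

*Proof.* By time reversal we may take the sign $+$.

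*Step 1: $F=0$.* Let $u\in C_c^\infty(\mathcal R\times\mathbb R)$ and $w=e^{\tau\phi}u$. Put
$$
X=\mathcal M\nabla\phi,\qquad\varpi=X\cdot\nabla\phi,\qquad\mathsf p=\Delta\phi+(2+\delta)|x|^{-\delta-2}.
$$
Then $e^{\tau\phi}Pu=P_1w+P_2w+\tau(\operatorname{div}X-\mathsf p)w$, where
$$
P_1w=-\operatorname{div}(\mathcal M\nabla w)+(q-\tau^2\varpi)w,\qquad P_2w=\partial_tw+2\tau X\cdot\nabla w+\tau\mathsf pw.
$$
Integration by parts gives, with summation over repeated indices,
$$
\begin{aligned}
\langle P_1w,P_2w\rangle={}&\tau\iint\big[2m_{ij}\,\partial_iX_k\,\partial_jw\,\partial_kw+(\mathsf pm_{ij}-\operatorname{div}(m_{ij}X))\,\partial_iw\,\partial_jw\big]\\
&+\tau^3\iint\big[\operatorname{div}(\varpi X)-\mathsf p\varpi\big]w^2\\
&+\iint\big[\tau w\,\mathcal M\nabla w\cdot\nabla\mathsf p+\tau q(\mathsf p-\operatorname{div}X)w^2-\tfrac12q'w^2\big].
\end{aligned}
$$
The Hessian of $\phi$ has radial eigenvalue $(1+\delta)|x|^{-\delta-2}$ and tangential eigenvalue $-|x|^{-\delta-2}$. For $\mathcal M=I$, the first bracket is therefore at least $\delta|x|^{-\delta-2}|\nabla w|^2$, and the second equals $\delta|x|^{-\delta-2}|\nabla\phi|^2$. Half of these lower bounds persist when $\mathcal M$ is close to $I$ in $C^1$.

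The last line is bounded by $C_\delta(\tau^2+\tau\kappa^2+\kappa^3)\|w\|^2+C_\delta\|\nabla w\|^2$. Since $4\langle P_1w,P_2w\rangle\le\|P_1w+P_2w\|^2$, we obtain (5.2) with $F_0=Pu$ and $F=0$. By density, it holds for all $u\in H^1(\mathbb R;L^2)\cap L^2(\mathbb R;H^2)$ whose spatial support lies in a compact subset of $\mathcal R$.

*Step 2: general $F$.* Let $\tilde u$ solve $(P+C'\tau^2)\tilde u=\operatorname{div}F$ in $\mathcal R\times\mathbb R$, with zero Dirichlet data and $\tilde u=0$ for very negative $t$. We test the equation with $e^{2\tau\phi}\tilde u$ and use $|q|\le\tau^2$. For $C'$ large this gives
$$
\|e^{\tau\phi}\nabla\tilde u\|+\tau\|e^{\tau\phi}\tilde u\|\le C\|e^{\tau\phi}F\|.
$$
Take $\chi\in C_c^\infty(\mathcal R)$ equal to $1$ near $\{1/2\le|x|\le4\}$. Then
$$
P(u-\chi\tilde u)=F_0+C'\tau^2\chi\tilde u+2\mathcal M\nabla\chi\cdot\nabla\tilde u+\tilde u\operatorname{div}(\mathcal M\nabla\chi).
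$$
The weighted $L^2$ norm of the right-hand side is at most $\|e^{\tau\phi}F_0\|+C\tau\|e^{\tau\phi}F\|$. By parabolic regularity, Step 1 applies to $u-\chi\tilde u$. Adding the estimate for $\chi\tilde u$ gives (5.2). ∎

### 5.2. Propagation of smallness

In this subsection, $O\subset\Omega$ is open, $\kappa\ge1$ and $\varepsilon>0$. We write $\|\cdot\|_S$ for the norm of $L^2(S\times\mathbb R)$.

Fix $\Lambda>0$. Let $u\in L^2(\mathbb R;H^1(O))$ have one or two components and vanish for large $|t|$. We call $u$ a *$(\kappa,\varepsilon)$-solution in $O$* if each component satisfies, with its own sign,
$$
\pm\partial_tu_k-\operatorname{div}(\mathcal A\nabla u_k)+q_k(t)u_k=F_{0,k}+\operatorname{div}F_k\quad\text{in }O\times\mathbb R,
$$
where $q_k\in\mathcal P_\kappa$ and
$$
|F_k|\le\Lambda|u|,\qquad|F_{0,k}|\le\Lambda(|u|+|\nabla u|)+\Xi,\qquad\|\Xi\|_O\le\varepsilon.
$$
All constants below are independent of $u$, $\kappa$ and $\varepsilon$.

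Put $\mathsf M(S)=\|u\|_S+\varepsilon$. This set function is positive, monotone and subadditive. Test the equations with $\chi(x)^2u_k$, where $\chi$ is a cut-off function. The time derivatives contribute nothing, and we get
$$
\|\nabla u\|_S\le C(d^{-1}+\kappa)\,\mathsf M(S')\tag{5.3}
$$
whenever $S'\subset O$ contains the $d$-neighbourhood of $S$ and $d\le1$.

Let $E_r(x)=x+r\mathcal A(x)^{1/2}D(0,1)$. Fix $L\ge1$ such that $D(x,r/L)\subset E_r(x)\subset D(x,Lr)$ for all $x$ and $r$. The *doubling index* is
$$
\mathcal N(x,r)=\log\frac{\mathsf M(E_{2r}(x))}{\mathsf M(E_r(x))}\ge0.
$$

**Lemma 5.4.** *For $0<\eta\le1$ there are $r_\eta\in(0,1]$ and $C_\eta$ such that, if $r\le r_\eta$ and $E_{5r}(x)\subset O$,*
$$
\mathcal N(x,r)\le(1+\eta)\,\mathcal N(x,2r)+C_\eta(1+\kappa r).\tag{5.4}
$$

*Proof.* View $\phi$ as a function of the radius, and put
$$
b_1=\phi(1-2\delta)-\phi(2),\qquad b_2=\phi(2)-\phi(4-2\delta).
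$$
Both numbers tend to $\log2$ as $\delta\to0$. Fix $\delta\le1/4$ such that $b_1\le(1+\eta)b_2$.

We pass to the function $u(x+r\mathcal A(x)^{1/2}x',r^2t')$. The new diffusion matrix is within $Cr$ of $I$ in $C^1$, and the new potentials belong to $\mathcal P_{\kappa r}$. The bounds on the right-hand sides persist, with $\Lambda$ replaced by $C\Lambda$. All norms acquire the same Jacobian factor, which we divide out. Write $\mathsf M_j=\mathsf M(E_{jr}(x))$.

Let $\chi(x')$ be a cut-off equal to $1$ for $1-\delta\le|x'|\le4-2\delta$ and supported in $1-2\delta\le|x'|\le4-\delta$. The equation for $\chi u_k$ has right-hand side $\chi F_{0,k}+\operatorname{div}(\chi F_k)$, plus terms bounded by $C_\delta(|u|+|\nabla u|)$ and supported in $\operatorname{supp}\nabla\chi$.

For small $r$ and $\tau\ge\tau_0:=C_\eta(1+\kappa r)$, we apply (5.2) to each component, add, and absorb the terms in $\chi u$ and $\nabla(\chi u)$. Estimating the gradient on $\operatorname{supp}\nabla\chi$ by (5.3), we find
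$$
\|e^{\tau\phi}\chi u\|\le C\big(e^{\tau\phi(1-2\delta)}\mathsf M_1+e^{\tau\phi(4-2\delta)}\mathsf M_4\big).
$$
Since $\mathsf M_2\le\mathsf M_1+e^{-\tau\phi(2)}\|e^{\tau\phi}\chi u\|$, it follows that
$$
\mathsf M_2\le C(e^{\tau b_1}\mathsf M_1+e^{-\tau b_2}\mathsf M_4),\qquad C\ge1.
$$
Choose $\tau=\tau_0+b_2^{-1}\log(2C\mathsf M_4/\mathsf M_2)$. Then $\mathsf M_2\le2Ce^{\tau b_1}\mathsf M_1$, which gives (5.4). ∎

For $\eta=1$, (5.4) yields $\mathsf M(E_{2r}(x))\le e^{C\kappa}\mathsf M(E_r(x))^{1/3}\mathsf M(O)^{2/3}$. A fixed number of iterations gives a similar inequality for small Euclidean balls. Suppose that $O$ is connected and that $O',O''\Subset O$ are nonempty open sets. A chain of balls then gives $C$ and $\vartheta\in(0,1)$ such that
$$
\mathsf M(O'')\le e^{C\kappa}\,\mathsf M(O')^\vartheta\,\mathsf M(O)^{1-\vartheta}.\tag{5.5}
$$

The next lemma shows that, on average and after an initial loss, the order of vanishing is bounded independently of $u$. The idea of finding one subcube in which the doubling index is halved comes from [15, 16].

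**Lemma 5.5.** *Let $x_*\in O$. There are a cube $Q_*$ centred at $x_*$, an integer $K\ge4$ and numbers $r_0\le1$ and $C$ with the following properties. For $x\in Q_*$ we have $Q_*\subset E_{r_0}(x)$ and $E_{5r_0}(x)\subset O$. Moreover, with*
$$
r_j=r_0K^{-j},\qquad n=\kappa+\log\frac{\mathsf M(O)}{\mathsf M(Q_*)},
$$
*every $(\kappa,\varepsilon)$-solution satisfies*
$$
\frac1{|Q_*|}\int_{Q_*}\log\frac{\mathsf M(E_{r_0}(x))}{\mathsf M(E_{r_j}(x))}\,dx\le C(n+j)\qquad(j\ge1).\tag{5.6}
$$

*Proof.* *Choice of constants.* Let $c_0=2L\sqrt N$. A cube $Q$ of side $l$ is contained in $E_{c_0l}(x)$ for each $x\in Q$. Put $\mathcal N(Q)=\sup_{x\in Q}\mathcal N(x,c_0l)$. Fix integers such that
$$
n_0\ge2Lc_0,\qquad2^{n_1}\ge4Lc_0,\qquad n_2=2^{n_1+2},\qquad K=2^k\ge4n_0n_2.
$$
Next fix $\eta\in(0,1]$ so small that
$$
\gamma:=(1-K^{-N})(1+\eta)^k+\tfrac12K^{-N}<1.
$$
Finally, take the side $l_0$ of $Q_*$ so small that $r_0=c_0l_0\le r_\eta$ and $E_{5r_0}(x)\subset O$ for $x\in Q_*$.

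*One subdivision.* Let $Q\subset Q_*$ have side $l$ and centre $x_Q$. Divide it into $K^N$ equal cubes, called its children. By (5.4),
$$
\mathcal N(x,2^{-i}c_0l)\le(1+\eta)^i\mathcal N(Q)+C(1+\kappa l)\qquad(x\in Q,\ 0\le i\le k).\tag{5.7}
$$
In particular, every child $Q'$ satisfies $\mathcal N(Q')\le(1+\eta)^k\mathcal N(Q)+C(1+\kappa l)$.

For $0\le i\le n_2$, let $Q^{(i)}\subset Q$ be the concentric cube of side $l/2+2in_0l/K$. It is a union of children. Let $A_i$ be the largest value of $\mathsf M$ on these children. Since $E_{2^{-n_1}c_0l}(x_Q)\subset Q^{(0)}$, we have
$$
A_0\ge K^{-N}\mathsf M(E_{2^{-n_1}c_0l}(x_Q)),\qquad A_{n_2}\le\mathsf M(E_{c_0l}(x_Q)).
$$
Summing (5.7) over $1\le i\le n_1$ gives $\log(A_{n_2}/A_0)\le2^{n_1+1}\mathcal N(Q)+C(1+\kappa l)$. Hence there is $i<n_2$ such that
$$
\log(A_{i+1}/A_i)\le\tfrac12\mathcal N(Q)+C(1+\kappa l).
$$
Let $Q'\subset Q^{(i)}$ be a child with $\mathsf M(Q')=A_i$. For $x\in Q'$ we have $Q'\subset E_{c_0l/K}(x)$ and $E_{2c_0l/K}(x)\subset Q^{(i+1)}$. Therefore
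$$
\mathcal N(Q')\le\log(K^NA_{i+1}/A_i)\le\tfrac12\mathcal N(Q)+C(1+\kappa l).
$$
The mean of $\mathcal N$ over the children of $Q$ is thus at most $\gamma\mathcal N(Q)+C(1+\kappa l)$.

*Iteration.* Let $a_i$ be the mean of $\mathcal N$ over the $i$-th generation of subcubes of $Q_*$. Then $a_0\le n$ and $a_{i+1}\le\gamma a_i+C(1+\kappa K^{-i})$. Since $\gamma<1$, summation gives $\sum_{i<j}a_i\le C(n+j)$.

If $x$ lies in a cube $Q$ of generation $i$, then (5.7) yields
$$
\log\frac{\mathsf M(E_{r_i}(x))}{\mathsf M(E_{r_{i+1}}(x))}\le C\big(\mathcal N(Q)+1+\kappa K^{-i}\big).
$$
Averaging in $x$ and summing over $i<j$ proves (5.6). ∎

We now use the structure of the coupling. Let $S\subset S'\subset O$ be measurable, let $c$ be a fixed bounded function, and let $q\in\mathcal P_\kappa$. Extend $a$ and $B$ by zero for $t\notin(0,T)$. Consider $u=(u_0,u_1)\in L^2(\mathbb R;H^1(O))$, vanishing for large $|t|$, such that
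$$
\begin{cases}
-\partial_tu_0-\operatorname{div}(\mathcal A\nabla u_0)-\operatorname{div}(Bu_0)+(a-q)u_0=1_{S'}u_1+\Xi_0,\\
\ \ \,\partial_tu_1-\operatorname{div}(\mathcal A\nabla u_1)+B\cdot\nabla u_1+(a+q)u_1=-cu_0+\Xi_1,\\
\ \|u_0\|_S+\|\Xi_0\|_O+\|\Xi_1\|_O\le\varepsilon.
\end{cases}\tag{5.8}
$$
This is a $(\kappa,\varepsilon)$-solution in $O$.

The next lemma shows that both components decay fast near a density point of $S$, although only $u_0$ is assumed small on $S$. It combines the density argument of de Figueiredo and Gossez [9] with the multiplier used for open sets in [20, 4, 6].

**Lemma 5.6.** *Let $u$ satisfy (5.8), and put $W(r)=\|u_0\|_{E_r(x)}+r^2\|u_1\|_{E_r(x)}$. For every $\eta\in(0,1)$ there are $\delta>0$ and $C_\eta$ such that*
$$
W(r/4)\le\eta W(r)+C_\eta\varepsilon
$$
*whenever $E_r(x)\subset O$, $r\le1/\kappa$ and $|E_r(x)\setminus S|\le\delta r^N$.*

*Proof.* We omit the centre $x$ and put $X=W(r)+\varepsilon$. Note that $|q|\le r^{-2}$. The argument giving (5.3), applied to each equation separately, shows that
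$$
r\|\nabla u_0\|_{E_{r/2}}+r^3\|\nabla u_1\|_{E_{r/2}}\le CX.
$$
At each time we use Hölder's inequality and the embedding $H^1\subset L^{2N/(N-1)}$ on $E_{r/2}$. With $\delta_1=\delta^{1/(2N)}\le1$, we get
$$
\|u_0\|_{E_{r/2}\setminus S}+r^2\|u_1\|_{E_{r/2}\setminus S}\le C\delta_1X,\qquad\|u_0\|_{E_{r/2}}\le\varepsilon+C\delta_1X.\tag{5.9}
$$

Take $0\le\chi\le1$ in $C_c^\infty(E_{r/2})$, equal to $1$ on $E_{r/4}$, with $|\nabla^j\chi|\le Cr^{-j}$ for $j=1,2$. Test the first equation with $\chi u_1$, test the second with $\chi u_0$, and subtract. The time derivatives combine into a total derivative, whose integral is zero. After one integration by parts,
$$
\begin{aligned}
\iint\chi1_{S'}u_1^2={}&\iint u_0\big[(B\cdot\nabla\chi-\operatorname{div}(\mathcal A\nabla\chi)-2q\chi)u_1-2\mathcal A\nabla\chi\cdot\nabla u_1\big]\\
&+\iint\chi\,(\Xi_1u_0-cu_0^2-\Xi_0u_1).
\end{aligned}
$$
Hence $r^4\|u_1\|^2_{E_{r/4}\cap S}\le C(\|u_0\|_{E_{r/2}}+\varepsilon)X$. Together with (5.9), this gives
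$$
W(r/4)\le C(\varepsilon+\delta_1X)^{1/2}X^{1/2}.
$$
We conclude by taking $\delta$ small and using Young's inequality. ∎

**Theorem 5.7.** *If $|S|>0$, there are a cube $Q_*\Subset O$ and constants $C$ and $\vartheta\in(0,1)$ such that every solution of (5.8) satisfies*
$$
\mathsf M(Q_*)\le e^{C\kappa}\,\varepsilon^\vartheta\,\mathsf M(O)^{1-\vartheta}.
$$

*Proof.* By the theorems of Lebesgue and Egorov, there is $S_0\subset S$ of positive measure on which $r^{-N}|D(x,r)\setminus S|\to0$ uniformly as $r\to0$. Apply Lemma 5.5 at a density point $x_*\in S_0$ of $S_0$, so that $|S_0\cap Q_*|>0$.

The integrand in (5.6) is nonnegative. Hence there is a constant $C_1$ such that, for each $j$, some $x\in S_0\cap Q_*$ satisfies
$$
\mathsf M(E_{r_0}(x))\le e^{C_1(n+j)}\,\mathsf M(E_{r_j}(x)).\tag{5.10}
$$

Take $\eta=K^{-2}e^{-C_1-1}$. There is an integer $j_0\le C\kappa$ such that Lemma 5.6 applies with this $\eta$ at all points of $S_0\cap Q_*$ and all radii $r_i$, $i\ge j_0$. Since $K\ge4$, iteration gives for $j\ge j_0$
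$$
r_j^2\,\mathsf M(E_{r_j}(x))\le W(r_j)+\varepsilon\le2\eta^{j-j_0}\,\mathsf M(E_{r_0}(x))+C\varepsilon.
$$
Inserting this in (5.10), we obtain
$$
\mathsf M(E_{r_0}(x))\le2r_0^{-2}\eta^{-j_0}e^{C_1n-j}\,\mathsf M(E_{r_0}(x))+e^{C(n+j)}\varepsilon.
$$
Recall that $n\ge\kappa\ge1$. Choose $j=\lceil C_2n\rceil$, with the constant $C_2$ so large that $j\ge j_0$ and the first coefficient is at most $1/2$. Then
$$
\mathsf M(Q_*)\le\mathsf M(E_{r_0}(x))\le e^{C_3n}\varepsilon.
$$
By the definition of $n$, this is the assertion with $\vartheta=1/(1+C_3)$. ∎

### 5.3. Observability and null controllability

We return to (4.3) and (4.4), under (H1) or (H2). For $I=(t_0-d,t_0+d)$ we write $jI=(t_0-jd,t_0+jd)$.

**Proposition 5.8.** *There are a ball $D\Subset\Omega$ and constants $C$ and $\vartheta\in(0,1)$ such that, whenever $3I\subset(0,T)$,*
$$
\|U\|_{L^2(D\times I)}\le e^{C/d}\,\mathcal E^\vartheta\big(\|U\|_{L^2(\Omega\times3I)}+\mathcal E\big)^{1-\vartheta}.\tag{5.11}
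$$

*Proof.* Put $M=\|U\|_{L^2(\Omega\times3I)}+\mathcal E$ and $n=\log(M/\mathcal E)\ge0$. Choose a cut-off $\zeta\in C_c^\infty(3I)$ with $\zeta=1$ on $2I$ and $|\zeta'|\le C/d$. Choose also a smooth function $\Theta\ge0$ such that
$$
\Theta=0\text{ on }I,\qquad\Theta=n\text{ outside }2I,\qquad|\Theta'|\le Cn/d,\qquad|\Theta''|\le Cn/d^2.
$$
For any $\eta\in(0,1)$, the function $q=\Theta'$ belongs to $\mathcal P_\kappa$ with
$$
\kappa=1+\eta n+\frac C{\eta d}.
$$

Set $u_0=\zeta e^{-\Theta}z$ and $u_k=\zeta e^{-\Theta}h_k$ for $1\le k\le p$. In their equations, the terms containing $\zeta'$ have norm at most $Cd^{-1}e^{-n}M=Cd^{-1}\mathcal E$. The terms containing $g_i$ have norm at most $C\mathcal E$. We therefore take $\varepsilon=C(1+d^{-1})\mathcal E$.

Under (H1), the pair $(u_0,u_1)$ satisfies (5.8) with $O=\Omega$, $S'=\omega_d$, $S=\omega\cap\omega_d$ and $c=\sum_i\alpha_i\mu_i^{-1}1_{\omega_i}$. We apply Theorem 5.7 and choose a ball $D\subset Q_*$.

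Under (H2), each pair $(u_0,u_k)$ satisfies (5.8) with $O=S'=D_k$, $S=\omega\cap D_k$ and $c=\sum_i\alpha_i\mu_i^{-1}e_i^k1_{\omega_i}$. Theorem 5.7 estimates this pair on a cube $Q_k\Subset D_k$. Choose a ball $D\subset Q_1$, so that $u_0$ is estimated on $D$. By the last condition in (H2), $\|cu_0\|_G\le C\|u_0\|_\omega\le C\mathcal E$. Thus $u_k$ alone is a $(\kappa,\varepsilon)$-solution in $G$, and (5.5) carries its estimate from $Q_k$ to $D$.

In both cases we obtain constants $C\ge1$ and $\vartheta_1\in(0,1)$, independent of $\eta$ and $I$, such that
$$
\|U\|_{L^2(D\times I)}\le e^{C\kappa}(1+d^{-1})\,\mathcal E^{\vartheta_1}M^{1-\vartheta_1}=(1+d^{-1})\,e^{C\kappa-\vartheta_1n}M.
$$
The choice $\eta=\vartheta_1/(2C)$ gives (5.11) with $\vartheta=\vartheta_1/2$. ∎

**Proposition 5.9.** *There are $C_0,C>0$ such that, with $\rho=e^{C_0/(T-t)}$, every solution of (4.3) satisfies*
$$
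\|Z(0)\|_{\mathbb L^2}+\sum_i\|\rho^{-1}\Psi^i\|_{L^2(0,T;\mathbb L^2)}\le C\Big(\|z\|_{L^2(\omega\times(0,T))}+\sum_i\|g_i\|_{\mathcal H_i}\Big).\tag{5.12}
$$

*Proof.* It suffices to bound the left-hand side by $C\mathcal E$.

*Step 1: a weighted bound.* Take $D$ and $\vartheta$ from Proposition 5.8. Fix $\delta\in(0,1/6)$ such that
$$
\beta_0:=\frac1{1+3\delta}-\frac{(1-\vartheta)(1+\delta)}{1-3\delta}>0.
$$
Let $d(t)=\delta/(T\theta(t))$. Define $t_0=T/2$, and for $j\ge0$ put $t_{j+1}=t_j+d(t_j)$ and $t_{-j}=T-t_j$. The intervals $I_j$ with centre $t_j$ and half-length $d(t_j)$ cover $(0,T)$, and $3I_j\subset(0,T)$. Since $T-t_j$ decreases geometrically as $j\to+\infty$, we have $\sum_je^{-\theta(t_j)}<\infty$. Since $1/\theta$ is $T$-Lipschitz,
$$
\frac{\theta(t_j)}{1+3\delta}\le\theta\le\frac{\theta(t_j)}{1-3\delta}\qquad\text{on }3I_j.
$$
Put $X=\|e^{-(1+\delta)\sigma\theta}U\|_{L^2(0,T;\mathbb L^2)}+\mathcal E$, which is finite. By (5.11),
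$$
\|e^{-\sigma\theta}U\|_{L^2(D\times I_j)}\le e^{(CT/\delta-\beta_0\sigma)\theta(t_j)}\,\mathcal E^\vartheta X^{1-\vartheta}.
$$
Fix $\sigma$ so large that $\beta_0\sigma\ge CT/\delta+1$ and (5.1) holds. Summing over $j$ and using (5.1), we get $X\le C\mathcal E^\vartheta X^{1-\vartheta}$. Hence
$$
\|e^{-(1+\delta)\sigma\theta}U\|_{L^2(0,T;\mathbb L^2)}\le C\mathcal E.\tag{5.13}
$$

*Step 2: times near $0$.* Recall that $w_i=\mu_i^{-1}(g_i-z)$ on $\omega_i$. The two estimates (3.1) give, for every $t_*\in(0,T)$,
$$
\max_{[0,t_*]}\|Z\|\le C\|Z(t_*)\|+Ct_*^2\max_{[0,t_*]}\|Z\|+C\mathcal E.
$$
Fix $T_1\in(0,T/2)$ with $4CT_1^2\le1/2$. This choice replaces the assumption in [4, 6] that the $\mu_i$ are large. By (5.13), there is $t_*\in(T_1,2T_1)$ with $\|Z(t_*)\|\le C\mathcal E$. Thus $\max_{[0,T_1]}\|Z\|\le C\mathcal E$.

With $C_0=(1+\delta)\sigma/T_1$, this bound and (5.13) give $\|\rho^{-1}Z\|_{L^2(0,T;\mathbb L^2)}\le C\mathcal E$. Finally, $\rho$ is increasing, so (3.1) yields
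$$
\rho(t)^{-1}\|\Psi^i(t)\|\le C\int_0^t\rho^{-1}\|w_i\|_{L^2(\omega_i)}\le C\mathcal E.\qquad∎
$$

*Proof of Theorem 2.1.* Let $(f,v)$ be any controls and let $Y$ be their state. By (3.2), every solution of (4.3) satisfies
$$
\begin{aligned}
&\langle Y(T),Z_T\rangle+\sum_i\big[\mu_i\langle v_i,w_i\rangle+\alpha_i\langle y-y_{i,d},\psi^i\rangle_{\mathcal H_{i,d}}\big]\\
&\qquad=\langle f,z1_\omega\rangle+\sum_i\langle v_i,g_i\rangle+\langle Y_0,Z(0)\rangle-\sum_i\alpha_i\langle y_{i,d},\psi^i\rangle_{\mathcal H_{i,d}}.
\end{aligned}\tag{5.14}
$$
By (5.12), the linear form
$$
(z1_\omega,g)\longmapsto\sum_i\alpha_i\langle y_{i,d},\psi^i\rangle_{\mathcal H_{i,d}}-\langle Y_0,Z(0)\rangle
$$
is well defined on a subspace of $L^2(\omega\times(0,T))\times\mathcal H$. Its norm is bounded by the right-hand side of (2.2). By the Hahn–Banach and Riesz theorems, it is represented by a pair $(f,v)$ with the same bound.

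For this pair, both sides of (5.14) vanish for all $(Z_T,w)$. Taking $w=0$ gives $Y(T)=0$, and taking $Z_T=0$ gives (4.1). Thus $f$ is admissible.

It remains to minimize the norm. Let $\mathbf Tv$ be the final state produced by $v$ when $Y_0=0$ and $f=0$. A leader $f$ is admissible if and only if $(\mathbf r(f),-Y^f(T))$ belongs to the range of $v\mapsto(\mathbf Rv,\mathbf Tv)$. We have
$$
\|v\|\le C\Big(\|\mathbf Rv\|+\sum_i\|\ell_iv_i\|\Big),
$$
and the $\ell_i$ are compact, so this range is closed by Peetre's lemma. The admissible leaders therefore form a nonempty closed affine space. Its unique element of minimal norm satisfies (2.2). The last assertions of the theorem follow from Proposition 4.1. ∎

## 6. Optimality of the weight

*Proof of Theorem 2.2.* We may assume $x_0=0$. Suppose that an admissible leader exists. Put $s=T-t$ and $\gamma=(\alpha_1/\mu_1)^{1/2}$. By (4.2), in $D(0,2R)\times(0,T)$ we have
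$$
(\partial_t-\Delta)y=-\varphi^1/\mu_1,\qquad(-\partial_t-\Delta)\varphi^1=\alpha_1(y-y_{1,d}),\qquad y(T)=\varphi^1(T)=0.
$$
Let $\zeta$ be smooth, with compact support in $\{|x|<2R,\ 0\le s<T\}$. Testing the second equation with $\zeta$ and the first with $(\partial_t-\Delta)\zeta$, we get
$$
\iint y\,(-\partial_s^2+\Delta^2+\gamma^2)\zeta=\gamma^2\iint y_{1,d}\,\zeta.\tag{6.1}
$$

*Step 1: concentrated solutions.* For large $k$, let $\xi_k=(k,0,\dots,0)$ and
$$
G_k(x,s)=(1+ks)^{-N/2}\exp\frac{\mathrm ikx_1-k|x|^2/4-k^2s}{1+ks}.
$$
Its spatial Fourier transform is $(4\pi/k)^{N/2}e^{-|\xi-\xi_k|^2/k-s|\xi|^2}$. With $\mathrm J_0$ the Bessel function, define
$$
\zeta_k(x,s)=-\int_s^\infty\mathrm J_0\big(\gamma\sqrt{s'^2-s^2}\big)\,\Delta G_k(x,s')\,ds'.
$$
We use the classical Laplace transform
$$
\int_s^\infty e^{-\tau s'}\mathrm J_0\big(\gamma\sqrt{s'^2-s^2}\big)\,ds'=\frac{e^{-s\sqrt{\tau^2+\gamma^2}}}{\sqrt{\tau^2+\gamma^2}}\qquad(\tau>0).
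$$
With $\lambda(\xi)=(|\xi|^4+\gamma^2)^{1/2}$, it gives
$$
\widehat{\zeta_k}(\xi,s)=(4\pi/k)^{N/2}\,\frac{|\xi|^2}{\lambda(\xi)}\,e^{-|\xi-\xi_k|^2/k-s\lambda(\xi)}\ge0.\tag{6.2}
$$
Thus $\zeta_k$ is smooth for $s\ge0$, and $(-\partial_s^2+\Delta^2+\gamma^2)\zeta_k=0$.

*Step 2: upper bound.* The spatial derivatives of $G_k$ of orders $2$ to $5$ are bounded by
$$
Ck^5(1+|x|)^5(1+ks)^{-2}\exp\Big(-k\,\frac{|x|^2/4+ks}{1+ks}\Big).
$$
For large $k$, the last factor is at most $e^{-kR^2/4}$ in the region where $|x|\ge R$ or $s\ge T/4$. Recall that $|\mathrm J_0|\le1$ and $|\mathrm J_0'(r)|\le r/2$. It follows that, in this region and for $s\le T$, the functions $\zeta_k$ and $\partial_s\zeta_k$ and the spatial derivatives of $\zeta_k$ up to order three are bounded by
$$
Ck^5(1+|x|)^5e^{-kR^2/4}.
$$

Take $\chi\in C_c^\infty(D(0,2R))$ equal to $1$ on $D(0,R)$. Take a smooth $\chi_1(s)\ge0$ equal to $1$ for $s\le T/4$ and to $0$ for $s\ge T/2$. We insert $\zeta=\chi\chi_1\zeta_k$ in (6.1). The left-hand side contains only terms with derivatives of the cut-offs, so it is $O(k^5e^{-kR^2/4})$. Removing $\chi$ on the right-hand side produces an error of the same size. Therefore
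$$
\mathcal I_k:=\int_0^T\chi_1(s)e^{-c/s}\int_{\mathbb R^N}e^{-|x|}\zeta_k(x,s)\,dx\,ds=O\big(k^5e^{-kR^2/4}\big).\tag{6.3}
$$

*Step 3: lower bound.* The Fourier transform of $e^{-|x|}$ is a positive multiple of $(1+|\xi|^2)^{-(N+1)/2}$. We apply Parseval's identity, use (6.2), and keep only the frequencies $|\xi-\xi_k|\le1$. For large $k$, the inner integral in (6.3) is then at least $k^{-C}e^{-2k^2s}$ for all $s\ge0$.

Integrating over $\sqrt c/k\le s\le2\sqrt c/k$, we find $\mathcal I_k\ge k^{-C'}e^{-5\sqrt c\,k}$. Comparison with (6.3) as $k\to\infty$ gives $5\sqrt c\ge R^2/4$. This contradicts $c<R^4/400$. ∎

## 7. Conclusion

Under (H1) or (H2), a leader acting on a measurable set can drive (2.1) to rest while any number of followers play a Nash equilibrium. No lower bound on the positive cost parameters is needed, except for the uniqueness statement under (H2). The targets are required to decay like $e^{-C_0/(T-t)}$, and this order is optimal in general.

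Our argument integrates in time on each spatial set, so it applies to control sets of the form $\omega\times(0,T)$. It does not cover arbitrary measurable subsets of $\Omega_T$, and it does not determine the best constant $C_0$.
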